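\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SC}{\operatorname{SC}}
\newcommand{\MC}{\operatorname{MC}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\textnormal{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ov}{\mathbf{o}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\Mech}[1]{\textnormal{\textsc{#1}}}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}

\title{\bf Universally Strategyproof $k$-Facility Location with Candidate Locations: The Social Cost Ratio Is Polynomial in $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
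\maketitle

\begin{abstract}
We consider placing $k$ different facilities at distinct candidate locations in a metric space. Agents have private positions and public approval sets, and pay the sum of their distances to the facilities they approve. For $k=2$, Kanellopoulos and Voudouris showed that universally strategyproof mechanisms approximate the social cost within a small constant. We prove that the best ratio of such mechanisms for general $k$ is $k^{\Theta(1)}$, both on the line and on general metric spaces. Our main result is a lower bound of $\Omega(k^{1/9})$. It holds on the line with one agent per facility, where the problem is minimum-cost metric matching, and it covers all mechanisms that are strategyproof in the sense of stochastic dominance. It therefore raises the lower bound on the distortion of truthful ordinal matching mechanisms from $2^{\Omega(\sqrt{\log k})}$ to a polynomial. We complement it with a universally strategyproof $O(k^4)$-approximation for every metric space, arbitrary approval sets and any number of agents. For the max cost, we prove lower bounds on the line of $\Omega(k^{1/6})$ for deterministic strategyproof mechanisms and $\Omega(\log k)$ for universally strategyproof ones, and give a universally strategyproof $O(k^3)$-approximation for every metric space.
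\end{abstract}

\section{Introduction}\label{sec:intro}
Facility location is the standard test case for approximate mechanism design without money~\cite{PT,Survey}. A planner wants to place facilities close to agents whose positions are known only to themselves. The question is how much efficiency must be given up so that nobody gains by lying.

We work in the model of Kanellopoulos, Voudouris and Zhang~\cite{KVZ}. The facilities must occupy distinct points of a given candidate set, it is publicly known which facilities each agent approves, and an agent pays the sum of her distances to them. For two facilities, Kanellopoulos and Voudouris~\cite{KV} recently gave a nearly complete picture. In particular, they designed universally strategyproof mechanisms that approximate the social cost within a factor of $3$ on the line and $4$ on general metric spaces. The facilities interact only because they cannot share a location. Without this constraint, each could be placed by its own random dictator, giving a ratio of $3$ for any number of facilities~\cite{FFG}. With two facilities, then, the constraint costs little. What does it cost with $k$ facilities?

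This question contains a well-known one. When agents and facilities correspond one to one, the problem is minimum-cost metric matching. For that problem, \Mech{Random Serial Dictatorship} has ratio at most $k$~\cite{CFFHT}, and the effect of truthfulness on ordinal mechanisms is part of Open Problem~2 in the survey~\cite{AFSV}. The strongest lower bound known for all truthful ordinal mechanisms is $2^{\Omega(\sqrt{\log k})}$, due to Charikar, Haqi, Hastings, Huang and Ramakrishnan~\cite{CHHHR}. This leaves room for a mechanism with ratio $k^{o(1)}$.

\subsection{Our Contribution}\label{sec:contribution}
We show that, for universally strategyproof mechanisms and the social cost, a loss polynomial in $k$ is necessary and sufficient. Table~\ref{tab:results} collects our bounds. We do not determine the exponent.

\begin{itemize}
\item \textbf{The line.}
Every universally strategyproof mechanism has ratio $\Omega(k^{1/9})$ for the social cost, even on matching instances (Theorem~\ref{thm:sc-lower}). The mechanism may use the exact positions of agents and candidates, and we assume no efficiency, anonymity or non-bossiness property. The bound extends to the larger class of SD-strategyproof mechanisms. It follows that the best distortion of truthful ordinal matching mechanisms is $k^{\Theta(1)}$ (Corollary~\ref{cor:distortion}). For the max cost, where the optimal ratio for two facilities is $3$~\cite{KVZ,KV}, we prove lower bounds of $\Omega(k^{1/6})$ for deterministic strategyproof mechanisms and $\Omega(\log k)$ for SD-strategyproof ones (Theorem~\ref{thm:mc-lower}).

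\item \textbf{General metric spaces.}
For arbitrary approval sets and any number of agents, we give universally strategyproof mechanisms with ratio $O(k^4)$ for the social cost and $O(k^3)$ for the max cost (Theorems~\ref{thm:sc-upper} and~\ref{thm:mc-upper}). Both bounds become $O(k^2)$ if every agent approves a single facility.
\end{itemize}

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}llcc@{}}
\toprule
Objective & Mechanisms & Lower bound (line) & Upper bound (any metric) \\
\midrule
Social cost & Universally strategyproof & $\Omega(k^{1/9})$ & $O(k^4)$ \\
Max cost & Universally strategyproof & $\Omega(\log k)$ & $O(k^3)$ \\
Max cost & Deterministic strategyproof & $\Omega(k^{1/6})$ & -- \\
\bottomrule
\end{tabular}
\caption{The bounds proved in this paper for $k$ facilities. The lower bounds already hold on matching instances. The upper bounds allow arbitrary approval sets.}
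\label{tab:results}
\end{table}

The lower bounds use equally spaced sites on the line, with a surplus of candidate locations at the left end. Every feasible solution must move agents to the left on balance. A strategyproof mechanism, however, can only offer each agent a menu of sites. To move her to the left it must also withhold the sites at the same distance on her right, and such a menu pushes the agents at those sites to the right. Undoing this creates the same problem further along the line. We capture the effect with a concave potential, which a menu can decrease on average only by withholding an entire final segment of the line. When the population grows polynomially along the line, such menus are expensive. A second ingredient is needed because different agents face different menus. We construct a correlated distribution over profiles that reveals little about an agent's position to her menu, while keeping the optimal cost small.

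For the upper bounds, we merge facilities with many common supporters into bundles and let one agent place each bundle. Bundles of similar popularity are placed in random order.

\subsection{Related Work}\label{sec:related}
Candidate locations were studied for one facility by Feldman, Fiat and Golomb~\cite{FFG}, and for identical facilities by Tang et al.~\cite{Tang}. Serafino and Ventre~\cite{SV} studied different facilities with additive costs when positions are public and approvals are private. The lower bounds of~\cite{KV} apply characterizations of single-facility rules to the supporters of one facility. In our hard instances each facility has one supporter, so the loss comes entirely from competition for locations.

Truthful metric matching was introduced by Caragiannis et al.~\cite{CFFHT}. They showed that \Mech{Serial Dictatorship} has ratio $2^k-1$ and that its randomized version has ratio at most $k$. The latter bound is tight up to a factor of $O(\sqrt{\log k})$~\cite{CHHHR}. Without incentive constraints, the optimal distortion of ordinal mechanisms lies between $\Omega(\log k)$~\cite{ACR} and $O(k^{\log_4 3})$~\cite{CHHHR}. Distortion $3$ is achievable on the line~\cite{FGLRV}, and in any metric space when the positions of the items are known~\cite{AZ}. Our hard instances belong to both of these easy cases. Hastings and Ramakrishnan~\cite{HR} studied the distortion of the max cost.

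The closest work to ours is the $2^{\Omega(\sqrt{\log k})}$ bound of~\cite{CHHHR}, which also applies to envy-free mechanisms. It builds on an instance of~\cite{CFFHT} with a spare item at the left end of the line and with exponentially growing distances and group sizes, and it uses the incentive of an agent to impersonate the group on her right. We keep the spare items, the growing groups and the impersonation idea. The polynomial bound comes from the equal spacing, the potential argument and the distribution over profiles. The same paper proves a lower bound of $2^k-1$ for deterministic truthful ordinal mechanisms that are also Pareto optimal.

Two of our lemmas adapt known ideas. Random menus describe ordinal mechanisms in large markets in the work of Ashlagi and Shi~\cite{AS}, and Lemma~\ref{lem:menu} is a one-agent decomposition in the spirit of~\cite{PRSS,PU}. Lemma~\ref{lem:phases} extends to bundles the inductive analysis of \Mech{Random Serial Dictatorship} in~\cite{CFFHT}. We prove both in full.

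\section{Preliminaries}\label{sec:prelim}
An instance has a set $N$ of $n$ agents, facilities $F_1,\dots,F_k$, and a set $C$ of $m\ge k$ candidate locations in a metric space $(X,d)$. Agent $i$ has a private position $x_i\in X$ and a public non-empty approval set $A_i\subseteq[k]$. We write $\xv=(x_i)_{i\in N}$ and $d(i,y)=d(x_i,y)$. Let $N_j=\{i: j\in A_i\}$ and $n_j=|N_j|$. A \emph{solution} is a tuple $\w=(w_1,\dots,w_k)$ of distinct candidates. The individual costs, the \emph{social cost} and the \emph{max cost} are
\[
\cost_i(\w)=\sum_{j\in A_i}d(i,w_j),\qquad
\SC(\w)=\sum_{i\in N}\cost_i(\w),\qquad
\MC(\w)=\max_{i\in N}\cost_i(\w).
\]
We reserve $\w$ for the output of a mechanism and $\ov$ for an optimal solution.

A mechanism knows the metric space, the candidates and the approval sets. It maps reported positions to a possibly random solution. Its \emph{approximation ratio} for $f\in\{\SC,\MC\}$ is the least $\rho$ such that $\E[f(\w)]\le\rho f(\ov)$ on all instances with $k$ facilities. A deterministic mechanism is \emph{strategyproof} if, whatever the others report, an agent minimizes her cost by reporting her true position. A randomized mechanism is \emph{universally strategyproof} if it draws a deterministic strategyproof mechanism independently of the reports and runs it.

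An instance is \emph{singleton} if $|A_i|=1$ for all $i$. It is a \emph{matching instance} if $N=[k]$, $m=k$ and $A_i=\{i\}$ for all $i$. A mechanism for matching instances is \emph{SD-strategyproof} (for stochastic dominance; see~\cite{BM}) if
\[
\Pr\bigl[d(x_i,w_i(\xv))\le r\bigr]\ge\Pr\bigl[d(x_i,w_i(x_i',\xv_{-i}))\le r\bigr]
\]
for every profile $\xv$, agent $i$, report $x_i'$ and radius $r\ge0$. Deterministic strategyproof mechanisms satisfy this condition, and hence so do universally strategyproof ones.

\section{The Line}\label{sec:line}
This section proves the lower bounds, all on matching instances. We first develop two tools, and then apply them to the social cost and to the max cost.

\subsection{Menus and a Distribution over Profiles}\label{sec:tools}
Fix integers $k,L\ge3$, and call the points $1,\dots,L$ \emph{sites}. Agents will be positioned at the sites $2,\dots,L$. A \emph{candidate at site $s$} is a point of $[s-1/k,s)$, with different candidates being different points. For an agent at $c$ and a candidate $w$ at site $s$,
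\begin{equation}\label{eq:round}
\tfrac12|c-s|\le d(c,w)\le|c-s|+\tfrac1k.
\end{equation}
We write $y_i$ for the site of $w_i$.

Because candidates are shifted slightly to the left, an agent at $c$ ranks the sites as
\[
c\succ c+1\succ c-1\succ c+2\succ c-2\succ\cdots.
\]
The \emph{prefixes of $c$} are the integer intervals $[c-j,c+j]$ and $[c-j,c+j+1]$ for $j\ge0$. The candidates at these sites are exactly those within distance $j+1/k$ and $j+1$ of $c$, respectively.

A \emph{menu} is a non-empty set $S\subseteq[L]$. Let $S(c)$ be the element of $S$ closest to $c$, with ties broken to the right.

\begin{lemma}\label{lem:menu}
Let $p_2,\dots,p_L$ be distributions on $[L]$ such that $p_c(Q)\ge p_{c'}(Q)$ for all $c,c'$ and every prefix $Q$ of $c$. Then there is a random menu $S$ such that $S(c)$ has distribution $p_c$ for every $c\in\{2,\dots,L\}$.
\end{lemma}

\begin{proof}
Extend the distributions by zero to all integers. Fix $c\in\{2,\dots,L-1\}$ and let $\Delta=p_{c+1}-p_c$. For $j\ge0$, define
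\[
\alpha_j=\Delta([c-j+1,c+j+1]),\qquad \beta_j=-\Delta([c-j,c+j+1]),
\]
and let $\beta_{-1}=0$. The first interval is a prefix of $c+1$ and the second is a prefix of $c$, so $\alpha_j,\beta_j\ge0$. Moreover,
\[
-\Delta(c-j)=\alpha_j+\beta_j,\qquad \Delta(c+j+1)=\alpha_j+\beta_{j-1}.
\]
Thus $p_{c+1}$ is obtained from $p_c$ by moving, for each $j$, mass $\alpha_j$ from $c-j$ to $c+j+1$ and mass $\beta_j$ from $c-j$ to $c+j+2$. The mass leaving $c-j$ is $-\Delta(c-j)\le p_c(c-j)$, so this defines a coupling of $p_c$ and $p_{c+1}$.

Combine these couplings into a Markov chain $Y_2,\dots,Y_L$ with $Y_c\sim p_c$. At each step, either $Y_{c+1}=Y_c$, or
\[
Y_c<Y_{c+1}\quad\text{and}\quad c<\frac{Y_c+Y_{c+1}}2\le c+1.
\]
Let $S=\{Y_2,\dots,Y_L\}$. If $a<b$ are consecutive elements of $S$, the chain jumps from $a$ to $b$ at some step. By the display, $Y_c\le a$ exactly when $c<(a+b)/2$. The same condition determines whether $S(c)\le a$. Hence $Y_c=S(c)$ for all $c$.
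\end{proof}

The menu of an agent may depend on the reports of the others. If the number of agents at each site were fixed, these reports would reveal her position, and her menu could be tailored to it. We therefore let the counts fluctuate.

Given positive integers $\nu_2,\dots,\nu_L$ with sum $k$ and a profile $\xv\in\{2,\dots,L\}^k$, let
\[
u_z=|\{i:x_i>z\}|-\sum_{c>z}\nu_c\quad(z\in[L]),\qquad
U=\sum_{z=1}^Lu_z=\sum_{i}x_i-\sum_c c\,\nu_c.
\]
Note that $u_1=u_L=0$. We call $\xv$ \emph{admissible} if $u_z\ge0$ for all $z$.

\begin{lemma}\label{lem:prior}
Let $\mu_2,\dots,\mu_L\ge1$ and $k\ge6L^2\sum_c\mu_c$. There are a real number $T\ge2L^2$, integers $\nu_c\in[T\mu_c,3T\mu_c]$ with sum $k$, and a random admissible profile $\xv$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Suppose that a function $f$ satisfies
\begin{equation}\label{eq:menu-condition}
\sum_{c=t}^L\mu_c\,f(c,S(c))\le0\qquad\text{for every menu $S$ and every $t\in\{2,\dots,L\}$.}
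\end{equation}
Then, for any fixed set of $k$ candidates at the sites and any SD-strategyproof mechanism, $\E[f(x_i,y_i)]\le0$ for every agent $i$.
\item $\E[U]\le6L^2$ and $\Pr[U>8L^2]\le e^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta_c=T\mu_ce^{c/L}$, and let $T$ be the least positive number with $\sum_c\lfloor\theta_c\rfloor\ge k$. Since $2e<6$, we have $T>2L^2$. By minimality, $\sum_c(\lceil\theta_c\rceil-1)<k$. We can therefore choose integers $\nu_c\in[\theta_c-1,\theta_c]$ with sum $k$. They lie in $[T\mu_c,3T\mu_c]$, because $\theta_c-T\mu_c\ge2T/L\ge1$ and $e<3$.

Draw $\xv$ from the admissible profiles with probability proportional to $\prod_i\mu_{x_i}$.

\medskip\noindent
\emph{Proof of (i).} Condition on $\xv_{-i}$. Moving an agent to the right preserves admissibility. Hence, for some $t$, the position $x_i$ ranges over $\{t,\dots,L\}$, with probabilities proportional to $\mu_c$. Let $p_c$ be the distribution of $y_i$ at the profile $(c,\xv_{-i})$. By SD-strategyproofness, Lemma~\ref{lem:menu} applies to $p_2,\dots,p_L$ and gives a random menu $S$. The conditional expectation of $f(x_i,y_i)$ is then a positive multiple of $\E_S[\sum_{c=t}^L\mu_cf(c,S(c))]$, which is at most $0$.

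\medskip\noindent
\emph{Proof of (ii).} The vector $\uv=(u_2,\dots,u_{L-1})\in\mathbb Z_{\ge0}^{L-2}$ determines the number $h_c=\nu_c+u_{c-1}-u_c$ of agents at each site $c$. Its probability is proportional to $\prod_c\mu_c^{h_c}/h_c!$, and is zero if some $h_c$ is negative. Substitute $\mu_c=\theta_ce^{-c/L}/T$, and use $\sum_ch_c=k$ and $\sum_cc\,h_c=U+\sum_cc\,\nu_c$. This gives
\[
\Pr[\uv]=\frac{g(\uv)\,e^{-U/L}}{Z},\qquad
g(\uv)=\prod_{c=2}^L\frac{\theta_c^{h_c}/h_c!}{\theta_c^{\nu_c}/\nu_c!},
\]
where $Z$ is the normalizing constant and $g(\uv)=0$ if some $h_c<0$. Since $\nu_c\in[\theta_c-1,\theta_c]$, the sequence $\theta_c^h/h!$ is maximized at $h=\nu_c$. Thus $g\le1$.

Next, let $\uv\in\{0,\dots,L-1\}^{L-2}$. Then $|h_c-\nu_c|\le L-1$, and every integer between $\nu_c$ and $h_c$ is within $L$ of $\theta_c$. Each unit step from $\nu_c$ towards $h_c$ therefore multiplies $\theta_c^h/h!$ by at least $1-L/\theta_c$. So each factor of $g(\uv)$ is at least $1-L^2/\theta_c\ge1/2$. These vectors also have $U/L\le L-2$, and summing over them yields
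\[
Z\ge L^{L-2}\,2^{-(L-1)}\,e^{-(L-2)}.
\]
On the other hand, $\sum_{u\ge0}e^{-u/(2L)}\le2L+1\le3L$. Consequently,
\[
\E\bigl[e^{U/(2L)}\bigr]\le\frac{(3L)^{L-2}}{Z}\le(6e)^L\le e^{3L}.
\]
Jensen's inequality gives $\E[U]\le6L^2$, and Markov's inequality gives $\Pr[U>8L^2]\le e^{-L}$.
\end{proof}

\subsection{Social Cost}\label{sec:line-sc}
Throughout this subsection, we use the weights and the potential
\[
\mu_c=c^4-(c-1)^4,\qquad \Phi(c)=\sum_{z=1}^{c-1}z^{-2/3}.
\]
Note that $\Phi(c)\le3(c-1)^{1/3}$. The following inequality says that the growth of the weights outweighs the concavity of the potential on every interval.

\begin{lemma}\label{lem:interval}
Let $I$ be a finite non-empty interval of positive integers with mean $\bar z$. Then
\[
\sum_{z\in I}z^{-2/3}\bigl(z^4-\bar z^4\bigr)\ge0.
\]
\end{lemma}

\begin{proof}
The claim is trivial if $|I|=1$, so let $|I|\ge2$. Let $\xi=z/\bar z-1$ for $z$ uniform in $I$, and let $r=|I|/(2\bar z)$. Since $\min I\ge1$, we have $r<1$. We must show that
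\[
\E[(1+\xi)^{10/3}]\ge\E[(1+\xi)^{-2/3}].
\]

By symmetry, $\E[\xi]=\E[\xi^3]=0$. Also, $\E[\xi^2]=(|I|^2-1)/(12\bar z^2)\ge r^2/4$. The function $(1+s)^{10/3}$ has a positive fourth derivative for $s>-1$, so it lies above its cubic Taylor polynomial at $0$. Hence
\[
\E[(1+\xi)^{10/3}]\ge1+\frac{35}{9}\E[\xi^2]\ge1+\frac{35}{36}r^2.
\]

The intervals of length $1/\bar z$ centered at the values of $\xi$ tile $[-r,r]$. By convexity,
\[
\E[(1+\xi)^{-2/3}]\le\varphi(r),\qquad\text{where}\quad\varphi(r)=\frac1{2r}\int_{-r}^r(1+s)^{-2/3}\,ds.
\]
By the binomial series, $\varphi$ is a power series in $r^2$ with constant term $1$ and non-negative coefficients. Since $\varphi(1)=\frac32\cdot2^{1/3}<1.9$,
\[
\varphi(r)\le1+(\varphi(1)-1)r^2\le1+\frac9{10}r^2\le1+\frac{35}{36}r^2.\qedhere
\]
\end{proof}

We can now prove the key property of menus. A step from site $2$ to site $1$ lowers the potential by $1$ at distance $1$. A menu, in contrast, must spend distance $\Omega(L^{2/3})$ for each unit of potential that it removes.

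\begin{lemma}\label{lem:drift}
For every menu $S$ and every $t\in\{2,\dots,L\}$,
\[
\sum_{c=t}^L\mu_c\bigl(\Phi(c)-\Phi(S(c))\bigr)\le\frac{9}{(L-1)^{2/3}}\sum_{c=t}^L\mu_c\,|c-S(c)|.
\]
\end{lemma}

\begin{proof}
Sites in $S$ contribute $0$ to the left-hand side, and sites to the left of $\min S$ contribute at most $0$. There are two other kinds of sites.

\medskip\noindent
\emph{Sites between consecutive elements $a<b$ of $S$.}
We show that their total contribution is at most $0$. Let $q$ be the largest integer strictly below $(a+b)/2$. The sites in $(a,q]$ choose $a$, and those in $(q,b)$ choose $b$. Put $H(z)=\max\{z,t-1\}^4$. For $1\le z\le z'\le L$, the sites $c\ge t$ in $(z,z']$ have total weight $H(z')-H(z)$.

For $a\le z<q$, the edge $\{z,z+1\}$ is crossed to the left by weight $H(q)-H(z)$. For $q\le z<b$, it is crossed to the right by weight $H(z)-H(q)$. The contribution of the sites between $a$ and $b$ is therefore
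\[
\sum_{z=a}^{b-1}z^{-2/3}\bigl(H(q)-H(z)\bigr).
\]
If $q\le t-1$, every term is at most $0$. Otherwise $H(q)=q^4\le\bar z^4$, where $\bar z=(a+b-1)/2$ is the mean of $\{a,\dots,b-1\}$. Since $H(z)\ge z^4$, the sum is at most $0$ by Lemma~\ref{lem:interval}.

\medskip\noindent
\emph{Sites to the right of $s=\max S$.}
Let $t'=\max\{t,s+1\}$. We may assume $t'\le L$, as otherwise there are no such sites in the sum. The increments of $\Phi$ decrease, so for $c\ge t'$,
\[
\Phi(c)-\Phi(s)\le(c-s)\frac{\Phi(c)}{c-1}\le3(c-s)(c-1)^{-2/3}.
\]
For the same reason, the average of $(c-1)^{-2/3}$ over $t'\le c\le L$ is at most $\Phi(L)/(L-1)\le3(L-1)^{-2/3}$. The sequence $\mu_c(c-s)$ increases and the sequence $(c-1)^{-2/3}$ decreases. Chebyshev's sum inequality thus gives
\[
\sum_{c=t'}^L\mu_c\bigl(\Phi(c)-\Phi(s)\bigr)
\le3\sum_{c=t'}^L\mu_c(c-s)(c-1)^{-2/3}
\le\frac9{(L-1)^{2/3}}\sum_{c=t'}^L\mu_c(c-s).
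\]
Since $S(c)=s$ for these sites, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:sc-lower}
On the line, every SD-strategyproof mechanism for matching instances has approximation ratio $\Omega(k^{1/9})$ for the social cost. In particular, this holds for every universally strategyproof mechanism.
\end{theorem}

\begin{proof}
Let $L=\lfloor(k/6)^{1/6}\rfloor$, with $k$ large enough that $L\ge3$. Since $\sum_{c=2}^L\mu_c=L^4-1$, Lemma~\ref{lem:prior} applies. It provides integers $\nu_c$ and a random admissible profile $\xv$, with $\nu_2\ge15T\ge30L^2$. Put $\nu_2$ candidates at site $1$, none at site $2$, and $\nu_c$ at each site $c\ge3$.

The number of agents at sites greater than $z$, minus the number of candidates at those sites, equals $\nu_2$ for $z=1$ and $u_z\ge0$ for $z\ge2$. This has two consequences.

First, matching agents to candidates in sorted order sends every agent to a site weakly on her left. The total distance between sites in this matching is $\nu_2+U$. By~\eqref{eq:round} and Lemma~\ref{lem:prior}(ii),
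\begin{equation}\label{eq:opt-small}
\E[\SC(\ov)]\le\nu_2+6L^2+1\le2\nu_2.
\end{equation}

Second, every solution uses all the candidates, and so
\begin{equation}\label{eq:conservation}
\sum_i\bigl(\Phi(x_i)-\Phi(y_i)\bigr)=\nu_2+\sum_{z=2}^{L-1}z^{-2/3}u_z\ge\nu_2.
\end{equation}

By Lemma~\ref{lem:drift}, the function $f(c,s)=\Phi(c)-\Phi(s)-9(L-1)^{-2/3}|c-s|$ satisfies~\eqref{eq:menu-condition}. Apply Lemma~\ref{lem:prior}(i) and sum over the agents. Together with~\eqref{eq:conservation} and~\eqref{eq:round}, this gives
\[
\nu_2\le\frac9{(L-1)^{2/3}}\,\E\Bigl[\sum_i|x_i-y_i|\Bigr]\le\frac{18}{(L-1)^{2/3}}\,\E[\SC(\w)].
\]
A mechanism with ratio $\rho$ satisfies $\E[\SC(\w)]\le\rho\,\E[\SC(\ov)]$. By~\eqref{eq:opt-small}, we conclude that
\[
\rho\ge\frac{(L-1)^{2/3}}{36}=\Omega(k^{1/9}).\qedhere
\]
\end{proof}

We next translate the theorem to the distortion setting of~\cite{ACR,CHHHR}. There, an \emph{ordinal} mechanism matches $k$ agents to $k$ items using only the agents' rankings. A metric is consistent with the rankings if each agent's distances are non-decreasing along her ranking. The \emph{distortion} is the worst social cost ratio over all rankings and consistent metrics. The mechanism is \emph{truthful in expectation} if no agent can reduce her expected distance, in any metric consistent with the true rankings, by changing her reported ranking.

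\begin{corollary}\label{cor:distortion}
Every ordinal matching mechanism that is truthful in expectation has distortion $\Omega(k^{1/9})$, and this is witnessed by a line metric. Hence the best distortion of such mechanisms is $k^{\Theta(1)}$.
\end{corollary}

\begin{proof}
Fix the rankings, an agent $i$, and an initial segment $Q$ of her ranking. Put $i$ at distance $1$ from the items in $Q$, and put all other pairs of distinct points at distance $2$. This is a consistent metric, in which the expected cost of $i$ is $2-\Pr[w_i\in Q]$. So she cannot increase $\Pr[w_i\in Q]$ by misreporting.

Now run the mechanism on the rankings induced by positions on the line, with a fixed tie-breaking order. The candidates within a given distance of an agent form an initial segment of her ranking. The resulting mechanism is thus SD-strategyproof, and Theorem~\ref{thm:sc-lower} applies. Conversely, \Mech{Random Serial Dictatorship} is ordinal, is truthful, and has distortion at most $k$~\cite{CFFHT}.
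\end{proof}

The same potential also limits fair lotteries. A lottery over the solutions of a matching instance is \emph{SD-envy-free} if $\Pr[d(i,w_i)\le r]\ge\Pr[d(i,w_{i'})\le r]$ for all agents $i,i'$ and all $r\ge0$. Here a single profile suffices, which improves the exponent.

\begin{theorem}\label{thm:envy}
For every $k$ of the form $L^4-1$ with $L\ge3$, there is a matching instance on the line in which every SD-envy-free lottery has expected social cost $\Omega(k^{1/6})\cdot\SC(\ov)$.
\end{theorem}

\begin{proof}
Put $\mu_c$ agents at each site $c\ge2$. Put $\mu_2=15$ candidates at site $1$ and $\mu_c$ candidates at each site $c\ge3$. Then $\SC(\ov)\le16$ by~\eqref{eq:round}. By envy-freeness, all agents at site $c$ receive each prefix of $c$ with the same probability, so they have the same distribution $p_c$ over sites. Envy-freeness also gives the hypothesis of Lemma~\ref{lem:menu}. Every solution has $\sum_i(\Phi(x_i)-\Phi(y_i))=15$. Averaging Lemma~\ref{lem:drift} with $t=2$ over the random menu, and using~\eqref{eq:round}, we obtain $15\le18(L-1)^{-2/3}\,\E[\SC(\w)]$.
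\end{proof}

\subsection{Max Cost}\label{sec:line-mc}
For the max cost, we use equal weights and shift all candidates one site to the left. The role of the potential is played by a truncated displacement.

\begin{theorem}\label{thm:mc-lower}
On matching instances on the line, the approximation ratio for the max cost is $\Omega(k^{1/6})$ for every deterministic strategyproof mechanism, and $\Omega(\log k)$ for every SD-strategyproof mechanism.
\end{theorem}

\begin{proof}
Let $L=\lfloor(k/6)^{1/3}\rfloor$, with $k$ large enough that $L\ge13$. Apply Lemma~\ref{lem:prior} with all weights equal to $1$. Then $T\le\nu_c\le3T$ and $k\ge(L-1)T$. For each $c\in\{2,\dots,L\}$, put $\nu_c$ candidates at site $c-1$. Every solution satisfies
\begin{equation}\label{eq:shift}
\sum_i(x_i-y_i)=k+U\ge k.
\end{equation}

\medskip\noindent
\emph{The optimal cost.}
Match agents to candidates in sorted order. Suppose that the $j$-th agent is at $z+1$ and the $j$-th candidate is at site $s$. By admissibility, $z\ge s$. Fewer than $j$ agents are at sites up to $z$, so
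\[
\sum_{c\le z}\nu_c-u_z<j\le\sum_{c\le s+1}\nu_c.
\]
It follows that $(z-s-1)T\le U$, that is, $z+1-s\le2+U/T$. Hence $\MC(\ov)\le3+U/(2L^2)$. By Lemma~\ref{lem:prior}(ii),
\begin{equation}\label{eq:mc-opt}
\E[\MC(\ov)]\le6,\qquad\Pr[\MC(\ov)>7]\le e^{-L}.
\end{equation}

\medskip\noindent
\emph{The cost of the mechanism.}
Let $D^*=\lfloor\sqrt{(L-1)/12}\rfloor$, and fix an integer $1\le D\le D^*$. Define $\psi(v)=\max\{-D,\min\{v,D\}\}$ and
\[
f(c,s)=\psi(c-s)-D\cdot\mathbf 1[|c-s|>D]-D\cdot\mathbf 1[c>L-D].
\]
We check~\eqref{eq:menu-condition}, considering only sites $c\ge t$. For $c\in S$ and for $c<\min S$, we have $\psi(c-S(c))\le0$. Between consecutive elements $a<b$ of $S$, pair each site $c$ that chooses $a$ with the site $a+b-c>c$, which chooses $b$. Their $\psi$-terms cancel, and the unpaired sites have negative $\psi$-terms.

Each remaining site $c>\max S$ has a $\psi$-term of at most $D$. If $c>L-D$, this is covered by its own last term in $f$. Otherwise, it is covered by the middle term of the site $c+D$, which is at distance more than $D$ from $S$. No term is used twice, so~\eqref{eq:menu-condition} holds.

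Let $\pi_D=\Pr[\max_i|x_i-y_i|>D]$. The expected number of agents at sites greater than $L-D$ is at most $3TD+\E[U]\le6TD$. Lemma~\ref{lem:prior}(i) therefore gives
\[
\E\Bigl[\sum_i\psi(x_i-y_i)\Bigr]\le kD\pi_D+6TD^2\le kD\pi_D+\frac k2.
\]
If no agent moves by more than $D$ sites, the sum on the left is at least $k$ by~\eqref{eq:shift}. Otherwise it is at least $-kD$. Thus $k(1-\pi_D)-kD\pi_D\le kD\pi_D+k/2$, and so
\[
\pi_D\ge\frac1{2(2D+1)}\ge\frac1{6D}.
\]

By~\eqref{eq:round}, $\E[\MC(\w)]\ge\frac12\sum_{D=1}^{D^*}\pi_D=\Omega(\log k)$. With~\eqref{eq:mc-opt}, this proves the bound for SD-strategyproof mechanisms. For a deterministic mechanism, all probabilities are over the profile alone. Since $\pi_{D^*}\ge1/(6D^*)>e^{-L}$, some profile has both $\MC(\w)\ge D^*/2$ and $\MC(\ov)\le7$. The ratio is then at least $D^*/14=\Omega(k^{1/6})$.
\end{proof}

\section{General Metric Spaces}\label{sec:general}
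We now show that a polynomial loss suffices for arbitrary approval sets in any metric space. Two difficulties arise that are absent from matching. An agent who approves several facilities may place one of them so as to influence where another goes. In addition, a facility with few supporters may displace one with many. We handle the first with bundles and the second with phases.

Facilities that nobody approves can be placed last, at arbitrary unused candidates, without affecting costs or incentives. We therefore assume that $n_j\ge1$ for all $j$.

\subsection{A Basic Mechanism}\label{sec:basic}
A \emph{plan} partitions $[k]$ into an ordered sequence of \emph{phases} $P_1,P_2,\dots$, and partitions each phase into non-empty \emph{bundles}. For each bundle $B$, it also specifies a non-empty set $G_B$ of \emph{eligible} agents. Every agent in $G_B$ must approve some facility of $B$, and all facilities that she approves outside $B$ must belong to earlier phases. A plan may depend only on the approval sets. Given a plan, we run \Mech{Bundle-Dictator}, described in Mechanism~\ref{mech:bundle}. Ties are broken by a fixed order.

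\begin{algorithm}[ht]
\caption{\Mech{Bundle-Dictator}}
\label{mech:bundle}
\KwIn{A plan and the reported positions}
\KwOut{A solution $\w$}
For each bundle $B$, independently draw a dictator $i_B$ uniformly from $G_B$\;
\For{each phase, in order}{
  \For{each bundle $B$ of the phase, in an independent uniformly random order}{
    Place the facilities of $B$ one at a time, starting with those that $i_B$ approves, each at the unused candidate closest to $i_B$\;
  }
}
\end{algorithm}

\begin{theorem}\label{thm:usp}
For every plan, \Mech{Bundle-Dictator} is universally strategyproof.
\end{theorem}

\begin{proof}
Fix the dictators and the orders, which are drawn independently of the reports. Only the reports of dictators are used. No agent is eligible for two bundles, since each would have to lie in an earlier phase than the other.

Consider the dictator $i_B$. Her report affects neither the facilities placed before $B$ nor the set of candidates that are unused when $B$ is reached. She approves no facility placed after $B$. If she reports truthfully, the facilities of $B$ that she approves go to her closest unused candidates, which minimizes her cost.
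\end{proof}

Fix an optimal solution $\ov$. For a facility $j$ in bundle $B$, let $\delta_j=d(i_B,o_j)$, and let $\Lambda_s=\sum_{j\in P_s}\E[\delta_j]$. The next lemma bounds how these errors spread.

\begin{lemma}\label{lem:phases}
For every phase $P_s$,
\[
\E\Bigl[\sum_{j\in P_s}d(w_j,o_j)\Bigr]\le2k\sum_{s'\le s}(k+1)^{s-s'}\Lambda_{s'}.
\]
\end{lemma}

\begin{proof}
For the analysis, we reserve distinct unused candidates $r_j$ for the unplaced facilities, starting with $r_j=o_j$. Let $e_j=d(r_j,o_j)$. For an unplaced bundle $B$, let $v_B=\sum_{j\in B}(\delta_j+e_j)$.

Suppose that $B$ is placed next. Let $Y$ be the set of candidates it receives, and let $Y'=\{r_j:j\in B\}$. The set $Y$ consists of the $|B|$ unused candidates closest to $i_B$, and $d(i_B,r_j)\le\delta_j+e_j$. Therefore,
\begin{equation}\label{eq:bundle-cost}
\sum_{j\in B}d(w_j,o_j)\le\sum_{j\in B}\delta_j+\sum_{j\in B}d(i_B,r_j)\le2v_B.
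\end{equation}

To update the reservations, pair $Y\setminus Y'$ with $Y'\setminus Y$ arbitrarily. If $y$ is paired with $r_j$, then $d(i_B,y)\le d(i_B,r_j)$, and hence $d(y,r_j)\le2(\delta_j+e_j)$. If $y$ was reserved for a facility that is still unplaced, reserve $r_j$ for it instead. The reservations remain distinct and unused, and the values $e_\ell$ of the remaining facilities increase by at most $2v_B$ in total.

During phase $s$, consider
\[
V=\sum_{j\text{ unplaced}}e_j+\sum_{j\in P_s\text{ unplaced}}\delta_j.
\]
Placing $B$ removes $v_B$ from $V$ and adds at most $2v_B$. Suppose that the phase has $b\le k$ bundles, and let $V_t$ be the value of $V$ when $t$ of them remain. Given the dictators and the history, the next bundle $B$ is uniform among these $t$, so the conditional expectation of $v_B$ is at most $V_t/t$. Hence $\E[V_{t-1}]\le(1+1/t)\E[V_t]$, and so
\[
\E[V_t]\le\frac{b+1}{t+1}\,\E[V_b]\qquad(0\le t\le b).
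\]

Write $X_s=\E[V_b]$ for the expected value at the start of phase $s$. By~\eqref{eq:bundle-cost},
\[
\E\Bigl[\sum_{j\in P_s}d(w_j,o_j)\Bigr]\le2\sum_{t=1}^b\frac{b+1}{t(t+1)}X_s=2bX_s\le2kX_s.
\]
Finally, $X_1=\Lambda_1$ and $X_{s+1}=\E[V_0]+\Lambda_{s+1}\le(k+1)X_s+\Lambda_{s+1}$. Unrolling this recurrence proves the lemma.
\end{proof}

\subsection{Social Cost}\label{sec:general-sc}
Each phase may multiply the errors by $k+1$, so we make the number of supporters fall by $R=2(k+1)$ from one phase to the next. We build the phases in order. Let $J$ be the set of facilities not in $P_1\cup\dots\cup P_{s-1}$. If $J$ is non-empty, put
\[
W_s=\max_{j\in J}n_j,\qquad\tau_s=\frac{W_s}{2kR},
\]
and define phase $s$ as follows.
\begin{itemize}
\item Call $j\in J$ \emph{heavy} if $n_j\ge W_s/R$. Join two facilities $j,\ell\in J$ by an edge if $|N_j\cap N_\ell|\ge\tau_s$.
\item The bundles of the phase are the connected components that contain a heavy facility.
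\item In each bundle $B$, fix a heavy facility $h$. Let $G_B$ consist of the agents of $N_h$ who approve no facility in $J\setminus B$.
\end{itemize}
Each facility in $J\setminus B$ excludes fewer than $\tau_s$ agents of $N_h$, so
\begin{equation}\label{eq:eligible}
|G_B|\ge W_s/R-k\tau_s=k\tau_s>0.
\end{equation}
Thus we obtain a valid plan. Every heavy facility belongs to $P_s$, and hence $W_{s+1}\le W_s/R$.

\begin{theorem}\label{thm:sc-upper}
With this plan, \Mech{Bundle-Dictator} has approximation ratio at most $1+48k^3(k+1)$ for the social cost in every metric space. On singleton instances, its ratio is at most $1+8k(k+1)$.
\end{theorem}

\begin{proof}
Let $\opt_j=\sum_{i\in N_j}d(i,o_j)$, and let $\opt(B)=\sum_{j\in B}\opt_j$ for a set $B$ of facilities. Consider a bundle $B$ of phase $s$, with its fixed heavy facility $h$. By~\eqref{eq:eligible},
\[
\E[d(i_B,o_h)]\le\frac{\opt_h}{k\tau_s}.
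\]
If $j$ and $\ell$ are adjacent, summing the triangle inequality over $N_j\cap N_\ell$ gives $\tau_s\,d(o_j,o_\ell)\le\opt_j+\opt_\ell$. Following a simple path, we get $d(o_h,o_j)\le2\,\opt(B)/\tau_s$ for all $j\in B$. Since $|B|\le k$,
\[
\sum_{j\in B}\E[\delta_j]\le\frac{(1+2k)\,\opt(B)}{\tau_s}\le\frac{6k^2R}{W_s}\,\opt(B).
\]
On a singleton instance, $B=\{h\}$ and $G_B=N_h$, so the left-hand side equals $\opt_h/n_h\le R\cdot\opt(B)/W_s$. Summing over the bundles of the phase, we obtain
\[
W_s\Lambda_s\le K\cdot\opt(P_s),
\]
where $K=6k^2R$ in general and $K=R$ on singleton instances.

By the triangle inequality, $\SC(\w)\le\SC(\ov)+\sum_jn_j\,d(w_j,o_j)$. For $j\in P_s$ and $s'\le s$, we have $n_j\le W_s\le R^{-(s-s')}W_{s'}$. Lemma~\ref{lem:phases} now yields
\[
\E[\SC(\w)]-\SC(\ov)\le2k\sum_{s'}W_{s'}\Lambda_{s'}\sum_{s\ge s'}\Bigl(\frac{k+1}R\Bigr)^{s-s'}\le4kK\cdot\SC(\ov).
\]
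Substituting the two values of $K$ completes the proof.
\end{proof}

Theorems~\ref{thm:sc-lower}, \ref{thm:usp} and~\ref{thm:sc-upper} together answer the question from the introduction.

\begin{corollary}\label{cor:main}
Both on the line and on general metric spaces, the best approximation ratio of universally strategyproof mechanisms for the social cost with $k$ facilities is $k^{\Theta(1)}$.
\end{corollary}

\subsection{Max Cost}\label{sec:general-mc}
For the max cost, the number of supporters is irrelevant and one phase suffices. Join two facilities if some agent approves both, and take the connected components as bundles. For each bundle $B$, let $G_B$ consist of one fixed agent who approves a facility of $B$. All facilities that she approves lie in $B$, so this is a valid plan.

\begin{theorem}\label{thm:mc-upper}
With this plan, \Mech{Bundle-Dictator} has approximation ratio at most $1+2k^3$ for the max cost in every metric space. On singleton instances, its ratio is at most $1+2k^2$.
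\end{theorem}

\begin{proof}
If an agent $i$ approves two different facilities $j$ and $\ell$, then $d(o_j,o_\ell)\le\cost_i(\ov)\le\MC(\ov)$. Following a simple path from a facility approved by $i_B$, we obtain $\delta_j\le|B|\cdot\MC(\ov)$ for every $j\in B$. Hence $\Lambda_1\le k^2\MC(\ov)$, and $\Lambda_1\le k\MC(\ov)$ on singleton instances. Since $\MC(\w)\le\MC(\ov)+\sum_jd(w_j,o_j)$, Lemma~\ref{lem:phases} gives $\E[\MC(\w)]\le\MC(\ov)+2k\Lambda_1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Requiring distinct locations costs universally strategyproof mechanisms a small constant factor in social cost when there are two facilities. We showed that it costs a polynomial factor when there are $k$, and that this loss already appears for matching on the line. The same bound rules out truthful ordinal matching mechanisms with distortion $k^{o(1)}$.

The exponent remains to be determined. For the social cost it lies between $1/9$ and $4$ in general, and between $1/9$ and $1$ on matching instances. For the max cost, we do not know whether universally strategyproof mechanisms must lose a polynomial factor. It would also be interesting to know whether deterministic mechanisms must lose an exponential factor when Pareto optimality is not assumed. Finally, our lower bounds use stochastic dominance through Lemma~\ref{lem:menu}. They do not cover mechanisms that use exact positions and are only truthful in expectation.

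\end{document}
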